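# Anchored SGD: Optimal Query Complexity for Ordered Risk Minimization with Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered SGD draws $s$ of $n$ training samples and takes a step on the $q$ with the largest losses. For Lipschitz, weakly convex (non-convex) losses, Kawaguchi and Lu proved that it finds an $\epsilon$-stationary point of a rank-weighted empirical loss with $O(s\epsilon^{-4})$ queries to individual losses. We show that, under the same assumptions, the optimal number of queries is

$$\Theta\Big(\epsilon^{-4}+\min\Big\{\tfrac sq\,\epsilon^{-4},\ \sqrt{ns/q}\;\epsilon^{-3},\ n\,\epsilon^{-8/3}\Big\}\Big)$$

for all $n,s,q$, with no logarithmic factors. The upper bound comes from a method that reuses sample weights across steps. The lower bound holds for all randomized algorithms. The result includes the maximal loss and the average top-$k$ loss as special cases.

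## 1 Introduction

Mini-batch stochastic gradient descent (SGD) gives equal weight to all samples in a batch. Ordered SGD (Kawaguchi and Lu, 2020) keeps only the $q$ largest of the $s$ losses in the batch. It is a stochastic subgradient method for an objective $L_q$ that weights each loss by its rank. For weakly convex losses, its convergence theorem guarantees an $\epsilon$-stationary point of $L_q$ after $O(\epsilon^{-4})$ steps, each of which evaluates $s$ losses.

Most of these evaluations serve only to rank the samples, and the ranking is discarded after one step. For the maximal loss, every step requires a pass over the dataset. Since the parameters move slowly, one may hope to reuse this information. The difficulty is that an arbitrarily small move can change the ranking completely.

Two lines of work bear on this question. Faster methods are known for related objectives with convex losses (Levy et al., 2020; Asi et al., 2021; Carmon and Hausler, 2022). For a single weakly convex function, order $\epsilon^{-4}$ queries are necessary (Li and Pan, 2026). Neither determines the cost of ranking when the losses are non-convex.

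This paper makes three contributions: i) we give an algorithm, *anchored SGD*, that stores sample weights and corrects them stochastically (Section 3); ii) we prove that it improves the guarantee of ordered SGD under the same assumptions and stationarity measure (Section 4); and iii) we prove a lower bound that matches in $n$, $s$, $q$ and $\epsilon$ (Section 5).

## 2 Ordered Empirical Risk Minimization

Fix integers $1\le q\le s\le n$, and put $\kappa=s/q$ and $\bar k=n/\kappa\in[1,n]$. For $a\in\mathbb R^n$ with sorted entries $a_{(1)}\ge\dots\ge a_{(n)}$, ties broken by index, define

$$\operatorname{ord}(a)=\frac1q\sum_{j=1}^n\gamma_ja_{(j)},\qquad \gamma_j=\binom ns^{-1}\sum_{l=0}^{q-1}\binom{j-1}{l}\binom{n-j}{s-l-1}.$$

The objective of ordered SGD is

$$L_q(\theta)=\operatorname{ord}(L_1(\theta),\dots,L_n(\theta))+R(\theta).$$

The case $q=s$ gives the average loss, $s=n$ gives the average top-$q$ loss, and $(s,q)=(n,1)$ gives the maximal loss.

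We use the assumptions of Kawaguchi and Lu (2020, Theorem 2(2)). Each $L_i$ is $G_1$-Lipschitz and $\rho$-weakly convex, meaning that $L_i+\frac\rho2\|\cdot\|^2$ is convex. The known regularizer $R$ is convex and $G_2$-Lipschitz. Put $G=G_1+G_2$. Stationarity is measured by the Moreau envelope

$$\Phi(\theta)=\min_\beta\{L_q(\beta)+\rho\|\beta-\theta\|^2\}.$$

If $\hat\theta$ is the minimizer, then $\nabla\Phi(\theta)=2\rho(\theta-\hat\theta)\in\partial L_q(\hat\theta)$ (see Davis and Drusvyatskiy, 2018).

We are given $\theta^0$ and a positive $\Delta\ge\Phi(\theta^0)-\inf L_q$, and seek a random $\bar\theta$ with $\mathbb E\|\nabla\Phi(\bar\theta)\|^2\le\epsilon^2$. A *query* $(i,\theta)$ returns the value and a subgradient of $L_i$ at $\theta$. With a tuned step size, the guarantee for ordered SGD is $O(s\rho\Delta G^2/\epsilon^4)$ queries.

## 3 Algorithm

Anchored SGD is a proximal point method with a stochastic inner solver. The solver uses the following representation, where $\operatorname{top}_k(a)=\frac1k\sum_{j\le k}a_{(j)}$.

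**Proposition 1.** *There is a probability vector $\mu$ on $\{1,\dots,n\}$ such that*

$$\operatorname{ord}=\sum_k\mu_k\operatorname{top}_k,\qquad \sum_k\frac{\mu_k}k=\frac1{\bar k},\qquad \sum_k\mu_kk\le2\bar k.$$

In particular, $\operatorname{ord}$ is convex and monotone, and adding a constant to all entries adds that constant to its value.

The inner solver minimizes $F(x)=\operatorname{ord}(f_1(x),\dots,f_n(x))$ over the unit ball $X$. Here the $f_i$ are convex, with returned subgradients $g_i$ of norm at most one.

For vectors indexed by the support of $\mu$, let $\langle a,b\rangle_\mu=\sum_k\mu_ka_kb_k$, with norm $|\cdot|$. Thus $|\mathbf 1|=1$. Define

$$\mathcal B=\{a:0\le a_k\le 1/k\},\qquad \mathcal Y=\Big\{w\in\mathcal B^n:\sum_iw_i=\mathbf 1,\ \sum_i|w_i|\le3\Big\},$$

$$\mathcal L(x,\tau;w)=\langle\mathbf 1,\tau\rangle_\mu+\sum_i\langle w_i,f_i(x)\mathbf 1-\tau\rangle_\mu.$$

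The variable $\tau_k$ is a threshold for membership in the top $k$. For $w\in\mathcal Y$ it cancels, and we write $\mathcal L(x;w)$.

Let $D(w,y)$ be the Bregman divergence of $\psi(w)=\sum_i\varphi(w_i)$, with $\varphi$ specified below. We write $\Pi$ for projection. The Huber function $h_b(u)$ equals $u^2/2$ on $[0,b]$ and $bu-b^2/2$ for $u>b$.

**Algorithm 1 (inner solver).** Start with $x=c=0$, $\tau=\tau^0$, and anchor weights $y_i=\mathbf 1/n$. Let $\mathcal T=\{\tau:\|\tau-\tau^0\|_\infty\le1\}$. Repeat the following epoch until $T$ steps have been taken in total.

1. Choose a sampling distribution $\pi$.
2. Take steps (a)–(c) until the epoch has $m$ steps, or its values of $\delta$ sum to at least $r$, or the total reaches $T$.

   (a) Draw $I\sim\pi$, and draw $I'$ with $\mathbb P(I'=i)=\langle y_i,\mathbf 1\rangle_\mu$. Query both at $x$, and set
   $$d=\frac1{\pi_I}\Big[\Pi_{\mathcal B}\Big(y_I+\frac{\pi_I}{4\eta}\big(f_I(x)\mathbf 1-\tau\big)\Big)-y_I\Big].$$

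   (b) Set $x\leftarrow\Pi_X\big(x-\eta(g_{I'}+\langle d,\mathbf 1\rangle_\mu g_I)\big)$ and $\tau\leftarrow\Pi_{\mathcal T}(\tau+\eta d)$.

   (c) Move $x$ and $c$ toward each other, each by $\delta=\frac12(\|x-c\|-r)_+$.
3. Let $m'$ be the number of steps in the epoch and $\bar x$ the average of its points queried in (a). Unless this is the last epoch, query all losses at $\bar x$, compute
   $$\tilde y=\arg\max_{w\in\mathcal Y}\{\mathcal L(\bar x;w)-\eta D(w,y)\},$$
   $$y^+=\arg\min_{w\in\mathcal Y}\{(m-m')D(w,y)+m'D(w,\tilde y)\},$$
   and set $y\leftarrow y^+$.

Return the average $x_{\rm out}$ of all $T$ points queried in (a).

For accuracy $\alpha\le1/2$, put $K=\lceil\alpha^{-2/3}\rceil$. We use Setting I below if $n\ge\kappa/\alpha^2$. Otherwise we use Setting II if $\sqrt{n\kappa}/\alpha\le n\alpha^{-2/3}$, and Setting III if not.

| Setting | $T$ | $m$ | $\eta$ | $r$ | $\varphi(a)$ |
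|---|---|---|---|---|---|
| I | $\lceil\kappa/\alpha^2\rceil$ | $T$ | $\alpha/\kappa$ | $2$ | unused |
| II | $\lceil\alpha^{-2}+\sqrt{n\kappa}/\alpha\rceil$ | $n$ | $1/(\alpha T)$ | $2$ | $2n\lvert a\rvert^2$ |
| III | $Km$ | $n+K^2$ | $\sqrt K/m$ | $K^{-1/2}$ | $96K\lvert a\rvert^2+16m\,h_{1/K}(\lvert a\rvert)$ |

In Settings I and II, $\pi$ is uniform and step (c) has no effect. In Setting III, we query all losses at $c$ at the start of the epoch. Let $W$ consist of the indexes of the $\min\{n,12K\}$ largest, together with all $i$ such that $|y_i|>1/(4K)$. We take

$$\pi_i=\frac1{2n}+\frac{\mathbb 1\{i\in W\}}{2\,\#W}.$$

In Settings II and III, $\tau_k^0=f_{(k)}(0)$. Setting I avoids a full pass. It removes the levels $k<n/m$ from $\mu$ and renormalizes. It then samples $m$ values $f_i(0)$ uniformly with replacement, and takes $\tau^0_k$ to be the $\lceil km/n\rceil$-th largest.

**Algorithm 2 (anchored SGD).** Put $N=\lceil8\rho\Delta/\epsilon^2\rceil$, $J=\lceil\log_2(9G/\epsilon)\rceil$ and $\sigma_j=2^{-j}G/\rho$. For $t=0,\dots,N-1$:

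1. Set $\beta_0=\theta^t$.
2. For $j=0,\dots,J-1$, consider the losses $L_i+R+\rho\|\cdot-\theta^t\|^2$ on the ball of radius $\sigma_j$ around $\beta_j$. Rescale the ball to $X$ and divide the losses by $5G\sigma_j$. Run Algorithm 1 independently $17(J-j)$ times with $\alpha=2^{-j-18}$. In the original coordinates, let $\beta_{j+1}$ be an output within $\sigma_j/3$ of more than half of the outputs, or any output if none qualifies.
3. Set $\theta^{t+1}=\beta_J$.

Return $\bar\theta$ drawn uniformly from $\theta^0,\dots,\theta^{N-1}$.

The vector $d$ estimates only the difference between the current weights and the anchor. Its variance can be large, but it is cancelled by the quadratic penalty that defines those weights. In Setting III, the slowly moving point $c$ lets us identify in advance all samples that could acquire a large weight during an epoch.

## 4 Optimization Theory

We first bound the cost of one call to the inner solver and then the cost of reaching stationarity. Appendix A contains all proofs. Define

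$$\mathcal C(\alpha)=\frac1{\alpha^2}+\min\Big\{\frac\kappa{\alpha^2},\ \frac{\sqrt{n\kappa}}\alpha,\ \frac n{\alpha^{2/3}}\Big\}.$$

**Proposition 2.** *Algorithm 1 satisfies $\mathbb EF(x_{\rm out})-\min_XF\le147\alpha$ and makes $O(\mathcal C(\alpha))$ queries in expectation.*

**Theorem 1.** *Under the assumptions of Section 2, for $0<\epsilon\le G$, anchored SGD satisfies $\mathbb E\|\nabla\Phi(\bar\theta)\|^2\le\epsilon^2$. Its expected number of queries is*

$$O\Big(\Big\lceil\frac{\rho\Delta}{\epsilon^2}\Big\rceil\,\mathcal C(\epsilon/G)\Big),$$

*with a universal constant.*

For comparison, take $G=\rho=\Delta=1$. Ordered SGD has the bound $s\epsilon^{-4}$ throughout, while Theorem 1 has three regimes.

| Range of $\bar k=nq/s$ | Queries in Theorem 1 |
|---|---|
| $\bar k\ge\epsilon^{-2}$ | $(s/q)\,\epsilon^{-4}$ |
| $\epsilon^{-2/3}\le\bar k\le\epsilon^{-2}$ | $\epsilon^{-4}+\sqrt{ns/q}\;\epsilon^{-3}$ |
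| $\bar k\le\epsilon^{-2/3}$ | $\epsilon^{-4}+n\epsilon^{-8/3}$ |

The saving is always at least of order $q$. It is of order $s$ once $\epsilon\le\max\{(n\kappa)^{-1/2},n^{-3/4}\}$. In that range the ordered loss has the same complexity as a single loss.

## 5 Lower Bound

We now show that Theorem 1 is optimal. The lower bound allows any *local* oracle, whose answer to $(i,\theta)$ depends only on $L_i$ in an arbitrarily small neighborhood of $\theta$. For example, the oracle may return the whole subdifferential.

**Theorem 2.** *Let $1\le q\le s\le n$ and $0<\epsilon\le\min\{G,\sqrt{\rho\Delta}\}/3200$. Suppose that a randomized algorithm achieves $\mathbb E\|\nabla\Phi(\bar\theta)\|^2\le\epsilon^2$ on all instances of Section 2, in every dimension. Then on some instance, with nonnegative losses and $R=0$, its expected number of queries is*

$$\Omega\Big(\frac{\min\{\rho\Delta,G^2\}}{\epsilon^2}\,\mathcal C(\epsilon/G)\Big),$$

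*with a universal constant.*

When $\rho\Delta\le G^2$, Theorems 1 and 2 match in every parameter. For larger $\Delta$ they differ by the factor $\rho\Delta/G^2$, which is independent of $n,s,q,\epsilon$. We do not close that gap.

With $G,\rho,\Delta$ fixed, the guarantee of ordered SGD is therefore of optimal order in exactly two situations. Either $s=O(1)$, or $q=O(1)$ and $n=\Omega(s/\epsilon^2)$.

The proof arranges order $\epsilon^{-2}$ convex search problems so that they must be solved one after another. Rank weights create an obstacle here. They sum to one, so many unsolved problems can share them, leaving each with a small subgradient. Our construction couples the problems through a monotone sequence in $[0,1]$. The squared increments of such a sequence sum to at most one, and this rules out spurious stationary points for any number of problems.

## 6 Related work and extension

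**Convex rank-weighted losses.** Threshold variables go back to Rockafellar and Uryasev (2000), and mixtures of top-$k$ averages are a case of the representation of Kusuoka (2001). For the average top-$\bar k$ loss, Levy et al. (2020) obtain $\tilde O(\kappa\epsilon^{-2})$ queries with bounded losses. They also relate ordered SGD to this objective. Carmon and Hausler (2022) obtain $\tilde O(n\epsilon^{-2/3}+\epsilon^{-2})$, extending results for the maximal loss (Carmon et al., 2021; Asi et al., 2021).

Inside a proximal loop, these rates correspond to our first and third regimes, up to logarithms. Our middle regime is polynomially smaller than both. For $n=\epsilon^{-2}$ and $\kappa=\epsilon^{-2/3}$, both correspond to $\epsilon^{-14/3}$, whereas the optimal number is $\epsilon^{-13/3}$.

**Weakly convex optimization.** The rate of ordered SGD rests on Davis and Drusvyatskiy (2018). Inexact proximal loops were developed by Davis and Grimmer (2019) and, for min-max problems including top-$k$ losses, by Rafique et al. (2018). The latter give $\tilde O(\epsilon^{-6})$ for general stochastic weakly-convex–concave problems. The majority rule in Algorithm 2 is due to Nemirovski and Yudin (1983).

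**Reusing sample weights.** Algorithm 1 is a stochastic method of multipliers. Its correction term is related to the dual extrapolation of Zhang and Xiao (2017). Using one data pass throughout a small ball is an idea of Carmon et al. (2021). A similar balance between dual proximal steps and primal movement appears in work on matrix games (Karmarkar et al., 2026).

**Lower bounds.** The closest result is that of Li and Pan (2026), who couple convex blocks to prove $\Omega(\rho\Delta G^2/\epsilon^4)$ for one function. This already gives the first term of Theorem 2, over a much wider range of $\Delta$. The terms involving $n$ and $\kappa$ are the new part. We borrow the hiding of chain links among losses from Carmon et al. (2021), random directions and tilted maxima from Woodworth and Srebro (2017), and the treatment of distant queries from Diakonikolas and Guzmán (2020).

**Other rank weights.** Our proofs use the weights $\gamma_j$ only through Proposition 1. Both theorems therefore hold for every mixture of top-$k$ averages that satisfies its two moment conditions, with $\kappa=n/\bar k$.

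## 7 Conclusion

We have determined how the query complexity of finding stationary points of the ordered loss depends on the dataset size, the batch parameters and the accuracy. These bounds count queries only. Algorithm 1 stores up to $n^2$ weights and solves convex programs over them between epochs, and an implementation with comparable arithmetic cost remains open.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Let $S$ be a uniform $s$-subset of $\{1,\dots,n\}$. By its definition, $\gamma_j$ is the probability that $j$ is among the $q$ smallest elements of $S$. Let $k+1$ be the $(q+1)$-th smallest element of $S\cup\{n+1\}$, and let $\mu$ be the law of $k$.

Given $k$, the $q$ smallest elements form a uniform $q$-subset of $\{1,\dots,k\}$. Hence $\gamma_j/q=\sum_{k\ge j}\mu_k/k$, which is the first claim. Taking $j=1$ and using $\gamma_1=s/n$ gives the second.

The $s+1$ gaps between consecutive elements of $S\cup\{0,n+1\}$ are exchangeable and sum to $n+1$. Thus $\mathbb E[k+1]=(q+1)(n+1)/(s+1)\le2qn/s$. ∎

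### A.2 Proof of Proposition 2

Let $z_t=(x_t,\tau_t)$ be the iterate before step $t$. With the current anchor $y$ and distribution $\pi$, put

$$Q(w)=\sum_i\frac{|w_i-y_i|^2}{\pi_i},\qquad A_t=\max_{w\in\mathcal B^n}\{\mathcal L(z_t;w)-2\eta Q(w)\}.$$

**Step 1: a bound common to all settings.** Condition on $\tau^0$. Fix $z^*=(x^*,\tau^*)\in X\times\mathcal T$ and let $\mathcal L^*=\max_{w\in\mathcal B^n}\mathcal L(z^*;w)$. We claim that

$$2\eta\,\mathbb E\sum_t(A_t-\mathcal L^*)+2r\,\mathbb E\sum_t\delta_t\le3+2\eta^2T.\tag{1}$$

Let $\hat w$ attain $A_t$. Its row $I$ is the projection in step (a), so $d=(\hat w_I-y_I)/\pi_I$. The step direction is $\xi=(g_{I'}+\langle d,\mathbf 1\rangle_\mu g_I,\,-d)$. Since $\sum_iy_i=\mathbf 1$, its conditional mean is

$$\Big(\sum_i\langle\hat w_i,\mathbf 1\rangle_\mu g_i,\ \mathbf 1-\sum_i\hat w_i\Big).$$

This is a subgradient of the convex function $\mathcal L(\cdot;\hat w)$ at $z_t$, for the norm $(\|x\|^2+|\tau|^2)^{1/2}$. Also $\|\xi\|^2\le2+3|d|^2$ and $\mathbb E_t|d|^2=Q(\hat w)$.

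Let $V=\|x-x^*\|^2+\|c-x^*\|^2+|\tau-\tau^*|^2$, which is initially at most $3$. The projections do not increase $V$. Step (c) keeps both points in $X$ and preserves their midpoint. When $\delta>0$ it decreases $V$ by $\frac12((r+2\delta)^2-r^2)\ge2r\delta$. Hence

$$\begin{aligned}\mathbb E_t[V_{t+1}+2r\delta_t]&\le V_t-2\eta(\mathcal L(z_t;\hat w)-\mathcal L^*)+\eta^2(2+3Q(\hat w))\\&\le V_t-2\eta(A_t-\mathcal L^*)+2\eta^2.\end{aligned}$$

Summing proves (1).

In every setting, $\tau_k^0=f_{(j_k)}(0)$ for some ranks $j_k$. Define $w^x$ by giving the sample of rank $j$ at $x$ the row $w^x_{(j),k}=\mathbb 1\{j\le j_k\}/k$. Then

$$\mathcal L(x,\tau;w^x)=\sum_k\mu_k\Big[\frac1k\sum_{j\le j_k}f_{(j)}(x)+\Big(1-\frac{j_k}k\Big)\tau_k\Big].\tag{2}$$

Take $x^*\in\arg\min_XF$ and $\tau_k^*=f_{(j_k)}(x^*)$. Order statistics are $1$-Lipschitz in $x$, so $\tau^*\in\mathcal T$. Coordinatewise maximization gives $\mathcal L^*=\mathcal L(z^*;w^{x^*})$.

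**Step 2: Setting I.** Here $m\le n$. The removed levels have mass at most $(n/m)/\bar k\le\alpha^2$. Removing them changes $F$ by a $2\alpha^2$-Lipschitz function, and hence changes optimality gaps by at most $4\alpha^2$. In this step, $F$, $\mu$ and $x^*$ refer to the modified problem, for which $\sum_k\mu_k/k\le2/\bar k$.

Put $l=\lceil km/n\rceil\le2km/n$. The rank $j_k$ is distributed as $\lceil nU\rceil$, where $U$ is the $l$-th smallest of $m$ independent uniform variables on $[0,1]$. Its mean $l/(m+1)$ is within $1/m$ of $k/n$, and its variance is at most $l/m^2$. Since $1\le n/m\le k$,

$$\mathbb E|j_k-k|\le1+\frac nm+\frac{n\sqrt l}m\le4\sqrt{kn/m}\le4k.$$

By Jensen's inequality, $\zeta=\sum_k\mu_k|j_k-k|/k$ satisfies $\mathbb E\zeta\le4\sqrt{2\kappa/m}\le6\alpha$.

There is only one epoch. For every $x$ we have $Q(w^x)\le\bar Q:=1+n\sum_k\mu_kj_k/k^2$, and $\mathbb E\bar Q\le11\kappa$. By (2), the function $\mathcal L(x,\tau;w^x)-F(x)$ varies by at most $4\zeta$ on $X\times\mathcal T$. Therefore

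$$A_t-\mathcal L^*\ge F(x_t)-F(x^*)-4\zeta-2\eta\bar Q.$$

By (1) and convexity, the expected gap for the original problem is at most

$$\frac3{2\eta T}+\eta+24\alpha+22\eta\kappa+4\alpha^2\le51\alpha.$$

The number of queries is $m+2T=O(\kappa/\alpha^2)$. In this setting $\kappa/\alpha^2$ attains the minimum in $\mathcal C(\alpha)$.

**Step 3: the penalty in Settings II and III.** We show that every epoch satisfies

$$2Q(\tilde y)\le D(\tilde y,y).\tag{3}$$

For the analysis, $\tilde y$ and $y^+$ are defined in the last epoch too. In Setting II, (3) is an equality.

Consider Setting III. Any element of $\mathcal Y$ has fewer than $12K$ rows of norm above $1/(4K)$, so $\#W\le24K$. For $i\in W$ we have $2/\pi_i\le96K$, and the quadratic part of $\varphi$ covers row $i$ of (3). For $i\notin W$ we have $2/\pi_i=4n\le8m$ and $|y_i|\le1/(4K)$. The Huber part covers this row provided that $|\tilde y_i|\le1/K$.

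Suppose instead that $i\notin W$ and $|\tilde y_i|>1/K$. Then $n>12K$. Let $c_0$ be the value of $c$ at the start of the epoch. Some index $j$ among the $12K$ largest losses at $c_0$ has $|\tilde y_j|\le1/(4K)$. The stopping rule and step (c) give $\|\bar x-c_0\|\le2r$, so

$$f_i(\bar x)-f_j(\bar x)\le4r.$$

Put $u=(\tilde y_i-\tilde y_j)_+$. Then $0\le u\le\tilde y_i$ and $|u|\ge|\tilde y_i|-|\tilde y_j|\ge\frac34|\tilde y_i|$.

Moving $u$ from row $i$ to row $j$ replaces the two rows by their coordinatewise minimum and maximum. This preserves the sum of their squared norms and does not decrease the larger norm. So the sum of their norms does not increase, and the move stays in $\mathcal Y$. First-order optimality of $\tilde y$ in this direction gives

$$\eta\langle u,\nabla\varphi(\tilde y_i)\rangle_\mu\le4r|u|+\eta\langle u,\nabla\varphi(\tilde y_j)+\nabla\varphi(y_i)-\nabla\varphi(y_j)\rangle_\mu.$$

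Let $Z=192+16m/K$. The gradient $\nabla\varphi(a)$ is a nonnegative multiple of $a$. Its norm is at least $Z$ when $|a|\ge1/K$, and at most $Z/4$ when $|a|\le1/(4K)$. The left side is thus at least $\eta Z|u|^2/|\tilde y_i|\ge\frac34\eta Z|u|$. The right side is at most $(4r+\eta Z/2)|u|$.

It follows that $\eta Z\le16r$. But $\eta Z>16\eta m/K=16r$. This contradiction proves (3).

**Step 4: summing over epochs.** In Settings II and III we have $j_k=k$, so $\mathcal L^*=F(x^*)$. Also $\sum_iw_i^x=\mathbf 1$ and $\sum_i|w_i^x|^2=1/\bar k$. By Cauchy–Schwarz and Proposition 1,

$$\Big(\sum_j|w^x_{(j)}|\Big)^2\le\sum_j\frac1{(\bar k+j)^2}\sum_j(\bar k+j)^2\sum_{k\ge j}\frac{\mu_k}{k^2}\le\frac1{\bar k}\sum_k\mu_k\frac{(\bar k+k)^2}k\le5.$$

Hence $w^x\in\mathcal Y$ and $\mathcal L(x;w^x)=F(x)$.

For every $w\in\mathcal Y$, the sum over one epoch satisfies

$$\begin{aligned}\sum_tA_t&\ge m'[\mathcal L(\bar x;\tilde y)-\eta D(\tilde y,y)]\\&\ge m'[\mathcal L(\bar x;w)-\eta D(w,y)+\eta D(w,\tilde y)]\\&\ge m'\mathcal L(\bar x;w)+\eta m[D(w,y^+)-D(w,y)].\end{aligned}$$

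The first line uses (3) and convexity. The second is the three-point inequality for $\tilde y$. The third uses the three-point inequality for $y^+$, which gives $(m-m')D(w,y)+m'D(w,\tilde y)\ge mD(w,y^+)$.

These inequalities hold on every sample path, so we may sum them with $w=w^{x_{\rm out}}$. The initial anchor $y^0$ has equal rows and $\sum_i(w_i-y_i^0)=0$. Therefore $D(w,y^0)=\psi(w)-\psi(y^0)\le\bar\psi$, where $\bar\psi=\max_x\psi(w^x)$. We obtain $\sum_tA_t\ge TF(x_{\rm out})-\eta m\bar\psi$, and (1) becomes

$$2\eta T\,\mathbb E[F(x_{\rm out})-F(x^*)]+2r\,\mathbb E\sum_t\delta_t\le3+2\eta^2T+2\eta^2m\bar\psi.\tag{4}$$

Both terms on the left are nonnegative.

In Setting II, $\bar\psi=2\kappa$ and the right side is at most $9$. The expected gap is at most $4.5\alpha$. There are $O(T+n)$ queries, and $n\le\sqrt{n\kappa}/\alpha$.

In Setting III, $\bar\psi\le96K+48m/K\le144m/K$, and the right side is at most $293$. Since $\eta T=K^{3/2}$, the expected gap is at most $147\alpha$. There are at most $K+1+\sum_t\delta_t/r$ epochs, which by (4) is at most $148K+1$ in expectation. Each uses at most two full passes. The expected number of queries is $O(T+nK)=O(\alpha^{-2}+n\alpha^{-2/3})$.

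In both settings $\sqrt{n\kappa}/\alpha\le\kappa/\alpha^2$, so the rule for choosing between them gives $O(\mathcal C(\alpha))$ queries. ∎

### A.3 Proof of Theorem 1

Condition on $\theta^t$, and let $\hat\theta$ minimize the $\rho$-strongly convex function $\Psi=L_q+\rho\|\cdot-\theta^t\|^2$. Then $\|\hat\theta-\beta_0\|\le\sigma_0$. All balls in step 2 lie within $2G/\rho$ of $\theta^t$. On them, the modified losses are convex with subgradients of norm at most $5G$, and their ordered loss is $\Psi$.

Suppose that $\|\beta_j-\hat\theta\|\le\sigma_j$. By Proposition 2, each output $\beta$ of stage $j$ satisfies

$$\frac\rho2\,\mathbb E\|\beta-\hat\theta\|^2\le147\cdot2^{-j-18}\cdot5G\sigma_j\le\frac{\rho\sigma_j^2}{288}.$$

It is therefore within $\sigma_j/6$ of $\hat\theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs have this property, except with probability $e^{-17(J-j)/8}\le8^{-(J-j)}$. In that case a qualifying output exists. Any two majorities intersect, so $\|\beta_{j+1}-\hat\theta\|\le\sigma_j/3+\sigma_j/6=\sigma_{j+1}$.

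If the first failure occurs at stage $j$, the remaining moves total at most $2\sigma_j$, so $\|\beta_J-\hat\theta\|\le3\sigma_j$. Consequently,

$$\mathbb E\|\theta^{t+1}-\hat\theta\|^2\le\sigma_J^2\Big(1+9\sum_{l\ge1}4^l8^{-l}\Big)=10\sigma_J^2.$$

By the definition of $\Phi$,

$$\Phi(\theta^{t+1})\le L_q(\hat\theta)+\rho\|\theta^{t+1}-\hat\theta\|^2=\Phi(\theta^t)-\frac{\|\nabla\Phi(\theta^t)\|^2}{4\rho}+\rho\|\theta^{t+1}-\hat\theta\|^2.$$

Taking expectations and summing gives $\mathbb E\|\nabla\Phi(\bar\theta)\|^2\le4\rho\Delta/N+40G^24^{-J}\le\epsilon^2$.

For $\lambda\ge1$ we have $\lambda^{-2}\mathcal C(\alpha)\le\mathcal C(\lambda\alpha)\le\lambda^{-2/3}\mathcal C(\alpha)$. The expected cost of one outer iteration is thus at most a constant times

$$\sum_{l=1}^Jl\,\mathcal C(2^{l-J-18})\le\mathcal C(2^{-J-18})\sum_{l\ge1}l\,2^{-2l/3}=O(\mathcal C(\epsilon/G)).\qquad∎$$

### A.4 Proof of Theorem 2

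Auxiliary symbols in this proof are local to it, and inner products are Euclidean. Put

$$\Lambda=\frac G{3200\epsilon},\qquad B=\Big\lfloor\frac{\min\{\rho\Delta,G^2\}}{(3200\epsilon)^2}\Big\rfloor,$$

so that $1\le B\le\Lambda^2$. Let $K$ and $M$ be positive integers, chosen at the end, such that $K$ divides $M$ and $K\sqrt M\le\Lambda$. Put $\nu=1/(32\Lambda M)$.

**The instance.** Draw independent unit vectors $u_1,\dots,u_{B+1}$ and $v_{b,l}$ for $b\le B$, $l\le M$. Each is supported on its own fixed set of $d_0$ coordinates, where its entries are independent uniform signs divided by $\sqrt{d_0}$. Put $v_b=M^{-1/2}\sum_lv_{b,l}$ and

$$t_b=\langle u_b,x\rangle,\qquad z_{b,l}=\langle v_{b,l},x\rangle,\qquad z_{b,0}=t_b/\sqrt M,\qquad\bar z_b=\langle v_b,x\rangle.$$

Let $\|x\|_b$ be the norm of $x$ restricted to the coordinates supporting $v_b$.

Split $\{1,\dots,M\}$ into chains of length $K$. The parent $l^-$ of $l$ is its predecessor in its chain, or $0$ if $l$ comes first. The *links* of block $b$ are the convex functions

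$$\phi_{b,l}(x)=|z_{b,l}-z_{b,l^-}|-l\nu.$$

We assign links to sample indexes in one of two ways.

- **Shared assignment.** Here $K=1$, and every index holds every link.
- **Hidden assignment.** Put $p=\lceil\bar k/M\rceil$ and form $n'=\lfloor n/p\rfloor$ disjoint groups of $p$ indexes. We require $n'\ge2M$. Independently for each block, assign its links to distinct groups uniformly at random.

Let $P_i$ be the maximum of zero and the links held by $i$, and put $P=\operatorname{ord}(P_1,\dots,P_n)$. Each $P_i$ is convex, is $\sqrt2$-Lipschitz, and vanishes at $0$. It is invariant under translation along $u_b+v_b$ and along $u_{B+1}$.

Define

$$a_b(x)=\bar z_b+t_{b+1}-(\|x\|_b-2)_+-\tfrac14,$$

$$H(x)=t_1+\max_{1\ge\omega_1\ge\dots\ge\omega_B\ge0}\Big\{\langle\omega,a(x)\rangle-\tfrac12\|\omega\|^2\Big\},$$

$$\ell_i(x)=\max\big\{h_{5\Lambda}(\|x\|)-H(x)+24\Lambda P_i(x),\ \ 100\Lambda(\|x\|-6\Lambda)\big\},$$

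and $F=\operatorname{ord}(\ell_1,\dots,\ell_n)$.

**Lemma 1.** *Each $\ell_i$ is $5$-weakly convex and $100\Lambda$-Lipschitz, with $\ell_i(0)=0$ and $\ell_i\ge-2B$. Its first branch is strictly larger for $\|x\|\le5\Lambda$, and its second is strictly larger for $\|x\|\ge11\Lambda$.*

*Proof.* The map $a$ is $\sqrt5$-Lipschitz and has concave components. As a function of $a$, the maximum in $H$ has a $1$-Lipschitz gradient, equal to the maximizer $\omega\ge0$. With $\omega$ taken at $x$,

$$-H(x')\ge-H(x)-\langle u_1,x'-x\rangle-\langle\omega,a(x')-a(x)\rangle-\tfrac52\|x'-x\|^2.$$

Apart from its last term, the right side is convex in $x'$. So $-H+\frac52\|\cdot\|^2$ has a supporting affine function at every point and is convex. Hence $\ell_i$ is $5$-weakly convex.

The Lipschitz constant of $H$ is at most $1+\sqrt{5B}\le4\Lambda$, and $H(0)=0$. The first branch is therefore $43\Lambda$-Lipschitz and at most $43\Lambda\|x\|$. Since $H(x)\le\sqrt{2B+1}\,\|x\|$, this branch is at least $-(2B+1)/2\ge-2B\ge-2\Lambda^2$. Comparing these bounds with the second branch gives the remaining claims. ∎

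**Lemma 2.** *For all $x$ and $b\le B$, we have $24\Lambda P(x)\ge8|\bar z_b-t_b|-\frac14$.*

*Proof.* We first show that $P\ge\frac1{3M}\sum_l(\phi_{b,l})_+$. This is clear for the shared assignment. For the hidden assignment, the $P_i$ are nonnegative and block $b$ occupies $Mp$ distinct indexes. Thus

$$\operatorname{top}_k(P_1,\dots,P_n)\ge\frac p{k+Mp}\sum_l(\phi_{b,l})_+.$$

Average over $k\sim\mu$, and use Jensen's inequality with $\sum_k\mu_kk\le2\bar k\le2Mp$.

Next, the triangle inequality along each chain gives

$$K\sum_l|z_{b,l}-z_{b,l^-}|\ge\sum_l|z_{b,l}-z_{b,0}|\ge\sqrt M\,|\bar z_b-t_b|.$$

Hence $24\Lambda P\ge\frac{8\Lambda}{K\sqrt M}|\bar z_b-t_b|-8\Lambda M\nu$, which implies the claim. ∎

**Lemma 3.** *If $g\in\partial F(x)$ and $\|g\|<1/16$, then $\|x\|<5\Lambda$ and $t_{B+1}>15/16$.*

*Proof.* Suppose $\|x\|\ge5\Lambda$ and move toward the origin at unit speed. The Huber term has derivative $-5\Lambda$, the term $-H$ grows at rate at most $4\Lambda$, and $P_i$ does not increase. So every $\ell_i$, and hence $F$, has directional derivative at most $-\Lambda$. This contradicts $\|g\|<1/16$.

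By Lemma 1, we now have $F=\frac12\|\cdot\|^2-H+24\Lambda P$ near $x$. Let $\omega$ attain the maximum in $H(x)$, and put $\omega_0=1$. Define

$$x_\omega=\sum_{b\le B+1}\omega_{b-1}u_b+\sum_{b\le B}\omega_bv_b,$$

$$U(x')=\tfrac12\|x'-x_\omega\|^2+\sum_b\omega_b(\|x'\|_b-2)_++24\Lambda P(x').$$

Fixing $\omega$ gives a lower bound on $H$ that is exact at $x$. Thus $F-U$ has a local maximum at $x$, and $g\in\partial U(x)$.

Consider the point

$$x^\circ=\sum_{b\le B}\frac{\omega_{b-1}+\omega_b}2(u_b+v_b)+\omega_Bu_{B+1}.$$

The last two terms of $U$ vanish there. Since $\omega$ is monotone,

$$U(x^\circ)=\tfrac14\sum_b(\omega_{b-1}-\omega_b)^2\le\tfrac14.$$

The function $U$ is $1$-strongly convex, so $U(x)\le U(x^\circ)+\frac12\|g\|^2<\frac12$. It follows that $\|x-x_\omega\|<1$, and hence $\|x\|_b<2$ for all $b$. It also follows that $24\Lambda P(x)<\frac12$, so Lemma 2 gives $|\bar z_b-t_b|<\frac18$.

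Near $x$, only the quadratic term of $U$ varies along $u_b+v_b$ or $u_{B+1}$. Therefore

$$|t_b+\bar z_b-\omega_{b-1}-\omega_b|\le\sqrt2\|g\|<\tfrac18,\qquad|t_{B+1}-\omega_B|<\tfrac1{16}.$$

For $b\le B$, both $t_b$ and $\bar z_b$ thus exceed $\frac12(\omega_{b-1}+\omega_b)-\frac18$. In particular, $t_{b+1}>\frac12\omega_b-\frac18$ for $b<B$, and the bound on $t_{B+1}$ gives the same for $b=B$.

Suppose $b$ is the first index with $\omega_b<1$. Then

$$a_b(x)>\Big(\frac{1+\omega_b}2-\frac18\Big)+\Big(\frac{\omega_b}2-\frac18\Big)-\frac14=\omega_b.$$

Increasing $\omega_b$ slightly is feasible and increases the objective in $H$, a contradiction. So $\omega_B=1$ and $t_{B+1}>15/16$. ∎

Call $x$ *successful* if $\|x\|\le11\Lambda$ and $\langle u_{B+1},x\rangle>1/2$. Put $N_0=M/200$ for the shared assignment and $N_0=10^{-7}n'K$ for the hidden assignment.

**Lemma 4.** *If $d_0$ is large enough, the probability that an algorithm outputs a successful point after at most $N=BN_0/2$ queries is at most $3/10$.*

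*Proof.* Fix the algorithm's random seed. We compare the true run with a simulated run of at most $N$ queries.

The simulation has a current block $b$, initially $1$, and marks each vector as open or closed. Initially only $u_1$ is open. A link has the status of its vector $v_{b,l}$. A query $(i,x)$ is processed as follows.

1. In the shared assignment, open the first closed link of block $b$. In the hidden assignment, if $i$ holds a closed link of block $b$ whose parent is $0$ or open, open that link.
2. Answer using $\ell_i$ with all closed links deleted and with $\omega_b=\dots=\omega_B=0$ imposed in $H$.
3. If at least $M/100$ links of block $b$ are open, the block is finished. Open its remaining links and $u_{b+1}$, and move to the next block.

The simulation stops if block $B$ is finished. Its answers involve only open vectors.

Let $\mathcal E$ be the following event: every query or output $x$ with $\|x\|\le11\Lambda$ satisfies $|\langle v,x\rangle|<\nu/2$ for every vector $v$ that is closed when $x$ is chosen. Until $v$ is opened, the simulation does not depend on it. Hoeffding's inequality and a union bound give

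$$\mathbb P(\mathcal E^c)\le2(N+1)B(M+1)\exp\Big(-\frac{d_0\nu^2}{8(11\Lambda)^2}\Big)\le\frac1{10}$$

for large $d_0$.

*On $\mathcal E$, the simulated answers are the true answers.* It suffices to show that the two functions agree near each query $x$. If $\|x\|>11\Lambda$, both equal the second branch, since the bounds of Lemma 1 also hold for the simulated function.

Let $\|x\|\le11\Lambda$. For each $b'\ge b$, fewer than $M/100$ links of block $b'$ were open when $x$ was chosen, and $u_{b'+1}$ was closed. By Cauchy–Schwarz,

$$a_{b'}(x)\le\tfrac1{10}\|x\|_{b'}-(\|x\|_{b'}-2)_++\sqrt M\nu-\tfrac14\le\tfrac15+\tfrac1{32}-\tfrac14<0.$$

So imposing $\omega_b=\dots=\omega_B=0$ does not change $H$ near $x$.

A link is strictly negative at $x$ if both its vector and its parent's vector were closed, where the vector of parent $0$ in block $b'$ is $u_{b'}$. This covers all links of later blocks. In the hidden assignment, it also covers any link of block $b$ that is held by $i$ and remains closed after step 1. In the shared assignment, let $l$ be the link just opened. For $l'>l$ we have $|z_{b,l'}-z_{b,l}|<\nu$, so $\phi_{b,l'}(x)<\phi_{b,l}(x)$. In every case, deleting the closed links does not change $P_i$ near $x$.

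*The simulation is unlikely to finish.* Call a block *fast* if it is finished within $N_0$ queries of becoming current. In the shared assignment no block is fast.

For the hidden assignment, fix a block and one of its chains, and put $j=\lceil K/200\rceil$. Condition on all randomness except the groups assigned to this chain. The run before this block does not depend on these groups. Suppose we prescribe the times at which step 1 opens the first $j$ links of the chain. By induction over these times, they determine the run up to the last of them, and hence the $j$ groups. Any specified placement of these links has probability at most $(n'-M+1)^{-j}\le(2/n')^j$.

The probability that step 1 opens $j$ links of the chain within the block's first $N_0$ queries is therefore at most

$$\binom{\lfloor N_0\rfloor}j\Big(\frac2{n'}\Big)^j\le\Big(\frac{2eN_0}{jn'}\Big)^j\le400e\cdot10^{-7}.$$

In a fast block, this must happen for at least a fraction $1/200$ of the chains. By Markov's inequality, each block is fast with probability at most $80000e\cdot10^{-7}<1/10$.

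Finishing all blocks within $N$ queries requires at least $B/2$ fast blocks, which has probability at most $1/5$. If the simulation does not finish, $u_{B+1}$ remains closed. On $\mathcal E$, any output within $N$ queries is then unsuccessful. The total probability is at most $1/5+1/10$. ∎

**Scaling.** Put $\sigma=160\epsilon/\rho$, $\theta^0=0$, $R=0$, and

$$L_i(\theta)=\frac{\rho\sigma^2}5\big(\ell_i(\theta/\sigma)+2B\big).$$

Subgradients are multiplied by $\rho\sigma/5=32\epsilon$. By Lemma 1, the losses are nonnegative, $\rho$-weakly convex and $G$-Lipschitz. They are coercive, so $L_q$ has a minimizer. Also

$$\Phi(0)-\inf L_q\le L_q(0)=10240B\epsilon^2/\rho\le\Delta.$$

Suppose $\|\nabla\Phi(\theta)\|<2\epsilon$, and let $\hat\theta$ be the proximal point. Then $F$ has a subgradient of norm below $1/16$ at $\hat\theta/\sigma$, and $\|\theta-\hat\theta\|/\sigma<1/160$. By Lemma 3, $\theta/\sigma$ is successful.

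By Markov's inequality, an algorithm with $\mathbb E\|\nabla\Phi(\bar\theta)\|^2\le\epsilon^2$ therefore succeeds with probability at least $3/4$. If it made at most $N/4$ queries in expectation on every instance, it would succeed within $N$ queries with probability at least $1/2$. This contradicts Lemma 4. Hence some instance requires more than $BN_0/8$ queries in expectation.

**Choice of parameters.** The shared assignment with $M=\lfloor\Lambda^2\rfloor$ gives the bound $\Omega(B\Lambda^2)$. For the hidden assignment take

$$K=\max\Big\{1,\Big\lfloor\min\big(\Lambda^{2/3},\Lambda/\sqrt{\bar k}\big)\Big\rfloor\Big\},\qquad M=K\lfloor\Lambda^2/K^3\rfloor.$$

Then $\Lambda^2/(2K^2)\le M\le\Lambda^2/K^2$. Also $p\le n$, so $n'\ge n/(2p)$.

If $\bar k\le\Lambda^2$, then $M\ge\bar k/2$ and $p\le2$. This gives $n'K\ge\frac n8\min(\Lambda^{2/3},\Lambda/\sqrt{\bar k})$. If $\bar k>\Lambda^2$, then $K=1$ and $p\le4\bar k/\Lambda^2$, which gives $n'K\ge\kappa\Lambda^2/8$. In both cases,

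$$n'K\ge\tfrac18\min\{\kappa\Lambda^2,\ \sqrt{n\kappa}\,\Lambda,\ n\Lambda^{2/3}\}.$$

If $n'\ge2M$, the hidden assignment gives $\Omega(Bn'K)$. Otherwise $n'K<2MK\le2\Lambda^2$, and the shared assignment already gives this bound. Taking the larger of the two bounds yields

$$\Omega\big(B\,\mathcal C(1/\Lambda)\big)=\Omega\Big(\frac{\min\{\rho\Delta,G^2\}}{\epsilon^2}\,\mathcal C(\epsilon/G)\Big).\qquad∎$$
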